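\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\title{Tensor Spectral Threshold is $\exists\mathbb{R}$-Complete for $0/1$ Tensors\\ of Order Three, at Every Nontrivial Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\sign}{sign}

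\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of comparing the spectral norm of a $0/1$ tensor with a fixed number. For every order $d\ge3$ and every real algebraic $\alpha>1$, deciding whether the norm is at least $\alpha$ is $\ER$-complete, over both the real and the complex field. Neither the range of $d$ nor that of $\alpha$ can be enlarged unless $\mathbf P=\ER$. It is even $\ER$-complete to decide whether the tensor of a partial Latin square has norm greater than $1$. This strengthens a recent theorem of Majumdar, which gives hardness for real tensors of order four with rational entries and a threshold depending on the instance. The proof encodes polynomial feasibility in a biquadratic form with restricted signs, and then uses a fixed gadget and an expander to remove all weights without error. It also shows that the spectral norms of nonzero $0/1$ tensors of order three are exactly the real algebraic numbers $\alpha\ge1$.
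\end{abstract}

\section{Introduction}

The spectral norm of a tensor governs best rank-one approximation, the geometric measure of entanglement, and a natural notion of the largest eigenvalue of a hypergraph. For a tensor $\T$ of order $d$, it is
\begin{equation}\label{eq:norm}
\op{\T}:=\max_{\|x_1\|=\cdots=\|x_d\|=1}|\T(x_1,\dots,x_d)|.
\end{equation}
For $d=2$ this is the largest singular value, which can be compared with a given number in polynomial time. For $d\ge3$ the comparison is NP-hard \cite{Nesterov,HL}.

A finer analysis uses the class $\ER$ of problems reducible to the solvability of real polynomial systems \cite{SCM}. Majumdar \cite{Maj} showed that \emph{Tensor Spectral Threshold}, the problem of deciding $\op{\T}\ge\alpha$, is $\ER$-hard for real symmetric tensors of order four. That reduction writes the coefficients of a polynomial system into the entries of $\T$. It uses entries of both signs and a threshold that grows with the system. Completeness and lower order are listed there as open questions.

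How much of this freedom is needed? Suppose that the order is three, every entry is $0$ or $1$, and the threshold is fixed in advance. The input is then just a set of triples. There is no cancellation between entries, and the tensor cannot be rescaled to meet the threshold. We show that the problem nevertheless keeps its full complexity.

\medskip\noindent
\textbf{Main contribution.}
A nonzero $0/1$ tensor has norm at least $1$. Our result says that this bound accounts for all the easy thresholds.

\begin{theorem}[Informal]
Fix an order $d\ge3$. For $0/1$ tensors, deciding $\op{\T}\ge\alpha$ is $\ER$-complete for each fixed algebraic $\alpha>1$, and deciding $\op{\T}>\alpha$ is $\ER$-complete for each fixed algebraic $\alpha\ge1$.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}. The natural way to simulate a weight is to replace each coordinate by many copies and to use a suitable fraction of them. This works for vectors that are constant on the copies, but other vectors can do better. Since the gaps to be detected are doubly exponentially small, an approximate simulation is of no use. We construct a fixed $0/1$ tensor whose trilinear form can exceed $1$ only when certain coordinates are all large. An expander placed on these coordinates charges every deviation from a constant vector more than the deviation can gain.

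\medskip\noindent
\textbf{Why this matters.}
First, nonnegativity and linear hypergraph structure do not make exact computation easier. Second, the real and complex norms of a nonnegative tensor agree, so the complex problem is also $\ER$-complete. Third, the construction determines which numbers occur as norms. The norm of a $0/1$ matrix is a totally real algebraic integer (see \cite{Salez} for the corresponding inverse eigenvalue problem), and it never lies in $(1,\sqrt2)$. At order three all such restrictions disappear: for example, $1.001$ and $\sqrt[3]{2}$ both occur.

\medskip\noindent
\textbf{Relation to prior work.}
The closest result is \cite{Maj}. Our proof shares with it the use of sums of squared constraints, but relies on none of its statements. Nesterov \cite{Nesterov} and Hillar and Lim \cite{HL} proved NP-hardness at order three, and we follow them in viewing the squared norm as the maximum of a sum of squared slices. Friedland and Lim \cite{FL} proved NP-hardness over $\mathbb C$ and for nonnegative tensors of order four. Biquadratic forms with our sign pattern include Choi's example \cite{Choi}. Repeated squaring is the standard way to pass to strict inequalities \cite{SS}, and multiplicativity of the norm for nonnegative tensors appears in \cite{ZCH}. We know of no earlier $\ER$-hardness result for the spectral norm of $0/1$ tensors, and of no earlier determination of its set of values.

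\medskip\noindent
\textbf{Contributions.}
\begin{itemize}
\item We prove $\ER$-completeness for every order $d\ge3$, with $0/1$ entries and any nontrivial fixed algebraic threshold, over $\R$ and $\mathbb C$.
\item We show that the equality version is $\AR$-complete at $\alpha=1$, and complete for conjunctions of an $\ER$ and a $\AR$ problem at $\alpha>1$.
\item We realize every real algebraic number $\alpha\ge1$ as the norm of a $0/1$ tensor of order three.
\item We transfer the results to symmetric adjacency tensors of hypergraphs.
\end{itemize}

\medskip\noindent
\textbf{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:formulation} collect the tools. Section~\ref{sec:forms} reduces feasibility to the sign of the minimum of a biquadratic form. Section~\ref{sec:algebraic} moves the comparison from zero to an arbitrary positive algebraic number. Section~\ref{sec:core} contains the reduction to $0/1$ tensors. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:variants} treats variants.

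\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the Frobenius norm. Both are written $\|\cdot\|$. Reductions are polynomial-time many-one reductions.

\subsection{Z-forms}

A \emph{biquadratic form} $F(x,y)$ is homogeneous of degree two in each of the vectors $x$ and $y$. For such a form, and for a quartic form $f$, put
\[
\mu(F):=\min_{\|x\|=\|y\|=1}F(x,y),\qquad \mu(f):=\min_{\|x\|=1}f(x).
\]
We write $|F|_1$ for the sum of the absolute values of the coefficients, and $U(x,y):=\|x\|^2\|y\|^2$. A \emph{cell} is a pair $c=(a,b)$, consisting of a \emph{row} $a$ and a \emph{column} $b$. We write $z_c=z_{ab}:=x_ay_b$.

\begin{definition}[Z-form]
A quartic or biquadratic form is a \emph{Z-form} if every monomial that is not a perfect square has a nonpositive coefficient.
\end{definition}

Replacing the variables by their absolute values does not increase a Z-form. Its minimum is therefore attained at nonnegative vectors.

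For biquadratic forms $F$ on $\R^n\times\R^n$ and $F'$ on $\R^{n'}\times\R^{n'}$, define a form in $X,Y\in\R^{n\times n'}$ by
\[
(F\oplus F')(X,Y):=\sum_{a,b=1}^{n'}F(X_{\cdot a},Y_{\cdot b})+\sum_{i,j=1}^{n}F'(X_{i\cdot},Y_{j\cdot}).
\]

\begin{lemma}[Additivity]\label{lem:sum}
We have $\mu(F\oplus F')=\mu(F)+\mu(F')$. If $F$ and $F'$ are Z-forms, so is $F\oplus F'$.
\end{lemma}

\begin{proof}
By homogeneity, the two sums are at least $\mu(F)U(X,Y)$ and $\mu(F')U(X,Y)$. Outer products of minimizers attain both bounds. Square monomials of $F$ and $F'$ give only square monomials, which proves the last claim.
\end{proof}

\subsection{Kronecker products}

\begin{lemma}[Multiplicativity; see \cite{ZCH}]\label{lem:product}
If $\cS$ and $\T$ are nonnegative tensors of order three, their Kronecker product satisfies $\op{\cS\otimes\T}=\op{\cS}\op{\T}$.
\end{lemma}

\begin{proof}
Product vectors give the lower bound. For unit block vectors $X,Y,W$,
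\[
\Big|\sum_{i,j,k}\cS_{ijk}\T(X_i,Y_j,W_k)\Big|\le\op{\T}\sum_{i,j,k}\cS_{ijk}\|X_i\|\|Y_j\|\|W_k\|\le\op{\T}\op{\cS}.\qedhere
\]
\end{proof}

\subsection{The existential theory of the reals}

The class $\AR$ consists of the complements of languages in $\ER$. We write $\ER\wedge\AR$ for the class of languages $A\cap B$ with $A\in\ER$ and $B\in\AR$.

\begin{theorem}[{\cite[Theorem 7]{AAM}}]\label{thm:inv}
The following problem, \textnormal{\textsc{ETR-INV}}, is $\ER$-complete: decide whether a system of equations of the types $v_i=1$, $v_i+v_j=v_k$ and $v_iv_j=1$ has a solution in $[1/2,2]^n$.
\end{theorem}

\begin{theorem}[{Special case of \cite[Theorem 1]{JPT}}]\label{thm:gap}
Let $f$ be a quartic form in $n\ge2$ variables, with integer coefficients of absolute value at most $H$. If $\mu(f)\ne0$, then
\[
|\mu(f)|\ge\big(2^{4-n/2}\max\{H,2n+2\}\,4^n\big)^{-n8^n}.
\]
\end{theorem}

We also use a standard consequence of the Tarski--Seidenberg theorem: a real number defined by a first-order formula over the ordered field $\R$, with algebraic parameters, is algebraic.

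\subsection{Expanders}

Let $e:=N^{-1/2}(1,\dots,1)^\top\in\R^N$. For $\xi\in\R^N$ and $X\in\R^{n\times N}$, put $\xi^\perp:=\xi-ee^\top\xi$ and $X^\perp:=X-Xee^\top$.

\begin{theorem}[{Margulis--Gabber--Galil graphs; \cite[Construction 8.1, Theorem 8.2]{HLW}}]\label{thm:expander}
For each perfect square $N$ one can construct, in time polynomial in $N$, four $N\times N$ permutation matrices $\sigma_1,\dots,\sigma_4$ such that $\sum_s(\sigma_s+\sigma_s^\top)$ has second eigenvalue at most $5\sqrt2$. Consequently,
\[
\sum_{s=1}^4\|\sigma_s\xi-\xi\|^2\ge(8-5\sqrt2)\,\|\xi^\perp\|^2\qquad(\xi\in\R^N).
\]
\end{theorem}

\section{Latin Tensors: Problem Formulation}\label{sec:formulation}

\subsection{The restricted threshold problem}

\begin{definition}[Latin tensor]
A tensor is \emph{Latin} if its entries are $0$ or $1$ and the positions of any two ones differ in at least two coordinates.
\end{definition}

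We compare $\op{\T}$ with a fixed number $\alpha$, for Latin tensors of a fixed order. We allow rectangular formats, since padding with zeros does not change the norm. Kronecker products of Latin tensors are Latin.

Until Section~\ref{sec:main}, all tensors have order three. A Latin tensor is then a partial Latin square. We identify its $k$th \emph{slice} with the set of cells $(a,b)$ such that $\T_{abk}=1$. The Latin condition says that the slices are pairwise disjoint and that each is a matching, that is, its cells lie in distinct rows and distinct columns. A cell is \emph{free} if it forms a slice by itself.

\subsection{Biquadratic formulation}

The \emph{defect} of a Latin tensor is the Z-form
\[
D_\T(x,y):=U(x,y)-\sum_{\text{slices }M}\Big(\sum_{c\in M}z_c\Big)^2.
\]
Maximizing over the third vector in \eqref{eq:norm} gives
\begin{equation}\label{eq:defect}
\op{\T}^2=1-\mu(D_\T).
\end{equation}

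\subsection{Operations on Latin tensors}

The following moves preserve the Latin property. By direct expansion, each adds the stated nonnegative form to the defect.
\begin{description}
\item[(M1)] Delete a free cell $c$. This adds $z_c^2$.
\item[(M2)] Take four free cells $\{a,a'\}\times\{b,b'\}$. Delete $(a,b)$ and $(a',b')$, and merge the other two into one slice. This adds $(z_{ab}-z_{a'b'})^2$, because $z_{ab'}z_{a'b}=z_{ab}z_{a'b'}$.
\item[(M3)] Replace a square block $A\times B$ of free cells by a single slice, the support of a permutation matrix $\pi$. This adds $\|x_A\|^2\|y_B\|^2-(x_A^\top\pi y_B)^2$.
\end{description}

For a finite set $\Omega$, the \emph{blow-up} $\T[\Omega]$ has rows $(a,\omega)$ and columns $(b,\omega')$, with $\omega,\omega'\in\Omega$. For each slice $M$ of $\T$ and each $(\omega,\omega')\in\Omega^2$, it has the slice $\{((a,\omega),(b,\omega')):(a,b)\in M\}$. It is Latin, and a free cell of $\T$ becomes a block of free cells. We group its variables into vectors $X_a,Y_b\in\R^\Omega$.

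\begin{lemma}[Blow-up]\label{lem:blowup}
Put $x_a=\|X_a\|$ and $y_b=\|Y_b\|$. Then $D_{\T[\Omega]}(X,Y)\ge D_\T(x,y)$. Equality holds if there are unit vectors $\xi,\eta$ with $X_a=x_a\xi$ and $Y_b=y_b\eta$ for all $a,b$.
\end{lemma}

\begin{proof}
The form $D_{\T[\Omega]}$ arises from $D_\T$ by replacing each monomial $x_ax_{a'}y_by_{b'}$ with $\langle X_a,X_{a'}\rangle\langle Y_b,Y_{b'}\rangle$. Square monomials keep their values. The others have nonpositive coefficients, so Cauchy--Schwarz gives the inequality and the equality case.
\end{proof}

\section{From Polynomial Feasibility to Biquadratic Z-Forms}\label{sec:forms}

\subsection{Statement of the reduction}

An \emph{input form} is a biquadratic Z-form on $\R^n\times\R^n$ whose coefficients are integers written in unary.

\begin{theorem}\label{thm:forms}
Given instances $\Phi,\Psi$ of \textnormal{\textsc{ETR-INV}}, one can compute in polynomial time
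\begin{enumerate}
\item[(i)] an input form $F$ with $\mu(F)<0$ if $\Phi$ is feasible, and $\mu(F)>0$ otherwise;
\item[(ii)] an input form $F$ with $\mu(F)=0$ if and only if $\Phi$ is feasible and $\Psi$ is not.
\end{enumerate}
\end{theorem}

We first build quartic forms. Here and in Section~\ref{sec:algebraic} we write $u_i=x_i^2$. On a sphere $\|x\|^2=R$, a polynomial of degree at most two in $u$ can be \emph{homogenized} by means of $1=\|x\|^2/R$. The result is a quartic form containing only square monomials, so it imposes no sign condition.

\subsection{Polarization}

\begin{lemma}\label{lem:polar}
From a rational quartic Z-form $f$ in $n\ge2$ variables, one can compute in polynomial time a rational biquadratic Z-form $F$ on $\R^n\times\R^n$ with $\mu(F)=\mu(f)$ and $|F|_1\le3n^2|f|_1$. If $f$ is integral, so is $4F$.
\end{lemma}

\begin{proof}
Let $h=|f|_1$ and $M=(xy^\top+yx^\top)/2$. Replace each monomial $x_ax_bx_cx_d$ of $f$ by $M_{ab}M_{cd}$, choosing $M_{aa}M_{bb}$ for a square $x_a^2x_b^2$. Add $h\,(U-\langle x,y\rangle^2)$, and call the result $F$.

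The replacement can create a positive nonsquare coefficient only at a monomial $x_ay_ax_by_b$ with $a\ne b$. That coefficient is at most $h$, and the added term contributes $-2h$. So $F$ is a Z-form. The size and integrality claims are immediate, and $F(x,x)=f(x)$ gives $\mu(F)\le\mu(f)$.

Nonnegative unit vectors can be written as $x=w\cos\varphi+w'\sin\varphi$ and $y=w\cos\varphi-w'\sin\varphi$, with $w,w'$ orthonormal and $0\le\varphi\le\pi/4$. Then
\[
M=ww^\top-\sin^2\varphi\,(ww^\top+w'w'^\top).
\]
The entries of $M$, of $ww^\top$ and of the projection $ww^\top+w'w'^\top$ lie in $[-1,1]$. Hence $|M_{ab}M_{cd}-w_aw_bw_cw_d|\le2\sin^2\varphi$. Since $1-\langle x,y\rangle^2=\sin^22\varphi\ge2\sin^2\varphi$, we obtain $F(x,y)\ge f(w)\ge\mu(f)$.
\end{proof}

\subsection{Encoding the equations}

\begin{lemma}\label{lem:encode}
From an instance $\Phi$ one can compute in polynomial time an integral quartic Z-form $f_\Phi\ge0$, with polynomially bounded coefficients, such that $\mu(f_\Phi)=0$ if and only if $\Phi$ is feasible.
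\end{lemma}

\begin{proof}
Use variables $x_0,x_*$ and $x_i,x_i',x_i''$ for $1\le i\le n$, on the sphere $\|x\|^2=R:=4n+1$. Impose
\[
u_0=1,\qquad u_i'=u_i-\tfrac12,\qquad u_i''=2-u_i,
\]
and the linear equations of $\Phi$ with $u_i$ in place of $v_i$. For each equation $v_iv_j=1$, impose $x_ix_j=x_0^2$. Let $f_\Phi$ be $4R^2$ times the homogenized sum of the squared residuals. This is an integral Z-form.

A zero on the sphere gives a solution $v_i=u_i\in[1/2,2]$. Conversely, a solution determines nonnegative values of all variables except $x_*$. Their squares sum to at most $1+7n/2\le R$, so a suitable $x_*$ puts the point on the sphere.
\end{proof}

\subsection{A small negative minimum}

\begin{lemma}\label{lem:tiny}
For $L\ge2$ one can compute, in time polynomial in $L$, an integral quartic Z-form $g_L$ with polynomially bounded coefficients and $-2^{-2^L}<\mu(g_L)<0$.
\end{lemma}

\begin{proof}
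Use variables $x_0,\dots,x_{L+1}$ on the unit sphere, and put $\rho=u_1+\dots+u_{L+1}$. Let $g_L$ be the homogenization of
\[
(200\rho-2)^2+(200u_1-1)^2+\sum_{k=1}^{L-1}(x_0x_{k+1}-x_k^2)^2-x_L^4.
\]
Take $u_0=99/100$, $u_1=1/200$ and $u_{k+1}=u_k^2/u_0$ for $1\le k<L$. Then $u_1+\dots+u_L<1/100$, and $u_{L+1}$ can take up the remainder. At the corresponding nonnegative point, $g_L=-x_L^4<0$.

Now let $x\ge0$ be any unit vector with $g_L(x)<0$. Then $x_L>0$, and each parenthesized square is less than $x_L^4\le1$. In particular $\rho<3/200<1/64$, so $x_0>1/2$ and $x_k<1/8$ for $k\ge1$. Also $x_0x_{k+1}\le x_k^2+x_L^2$, whence
\[
x_{k+1}\le4\max\{x_k,x_L\}^2\qquad(1\le k<L).
\]
Downward induction gives $x_k\ge x_L$ for $1\le k\le L$, since otherwise $x_L\le x_{k+1}\le4x_L^2<x_L$. Thus $4x_{k+1}\le(4x_k)^2$, and $4x_L\le2^{-2^{L-1}}$. Therefore $g_L(x)\ge-x_L^4>-2^{-2^L}$.
\end{proof}

\subsection{Correctness of the reduction}

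\begin{proof}[Proof of Theorem~\ref{thm:forms}]
By Theorem~\ref{thm:gap}, we can compute a polynomially bounded $L$ such that each of $\mu(f_\Phi)$ and $\mu(f_\Psi)$ is either zero or at least $2^{-2^L}$. Lemma~\ref{lem:polar} turns $f_\Phi,f_\Psi,g_L$ into biquadratic forms $F_\Phi,F_\Psi,E_L$ with the same minima. By Lemma~\ref{lem:sum}, the form $4(F_\Phi\oplus E_L)$ satisfies (i).

Let $F'$ be $F_\Psi\oplus E_L$ with one unused coordinate added to each argument. Then $\mu(F')=\min\{0,\mu(F_\Psi\oplus E_L)\}$. This is zero if $\Psi$ is infeasible, and lies in $(-2^{-2^L},0)$ otherwise. So $\mu(F_\Phi)+\mu(F')$ vanishes exactly when both terms do, and $4(F_\Phi\oplus F')$ satisfies (ii).
\end{proof}

\section{From Threshold Zero to an Algebraic Threshold}\label{sec:algebraic}

The tensor of Section~\ref{sec:core} will compare the minimum of a form with an algebraic constant $\kappa$ that we cannot choose. It can only accommodate forms of total weight $O(\kappa)$. This section produces such forms.

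\subsection{Statement of the reduction}

\begin{definition}[Layer]
A \emph{term} is either $z_{ij}$, with rectangle $\{i\}\times\{j\}$, or $z_{ij}-z_{i'j'}$ for distinct cells, with rectangle $\{i,i'\}\times\{j,j'\}$. A \emph{layer} is a sum of squares of terms whose rectangles are pairwise disjoint.
\end{definition}

For example, $U$ is a layer. Every layer $\Lambda$ is a Z-form, and $0\le\Lambda\le U$ on nonnegative vectors.

\begin{theorem}\label{thm:calibrate}
Fix a real algebraic $\kappa>0$. From an input form $F$ one can compute in polynomial time a perfect square $N\ge4$, in unary, and layers $\Lambda_1,\dots,\Lambda_k$ with $k\le2\kappa N$, such that
\[
G:=\frac1N\sum_{t=1}^k\Lambda_t\qquad\text{satisfies}\qquad\sign(\mu(G)-\kappa)=\sign\mu(F).
\]
\end{theorem}

In the next two lemmas, $K\subset\R$ is a fixed number field of degree $m\ge2$.

\subsection{Numbers with bounded conjugates}

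\begin{lemma}\label{lem:bounded}
There are $n_K$ and $C_K$ with the following property. Every $\theta\in K$ whose conjugates, including $\theta$ itself, have modulus at most $8$ equals $\mu(f)$ for a rational quartic Z-form $f$ in $n_K$ variables with $|f|_1\le C_K$.
\end{lemma}

\begin{proof}
We construct a penalty $P$ with a unique nondegenerate zero, and a function $H_\theta$ that is stationary at this zero with value $\theta$.

\medskip\noindent\textbf{The penalty.}
Write $K=\Q(\omega)$ with $0<\omega<1$, and let $p(t)=\sum_{k=0}^mp_kt^k$ be the minimal polynomial of $\omega$. Choose rationals $r_-<\omega<r_+$ such that $[r_-,r_+]$ contains no other root. Introduce variables $u_0,\dots,u_{3m}$, $u_-$, $u_+$, and $u_{k,l}$ for $0\le k<l\le3m$. Consider the equations
\begin{equation}\label{eq:pin}
\begin{gathered}
u_0=1,\qquad\sum_{k=0}^mp_ku_k=0,\qquad x_0x_{k+1}=x_1x_k\quad(1\le k<3m),\\
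u_-=u_1-r_-,\qquad u_+=r_+-u_1,\qquad u_{k,l}=u_k-u_l,
\end{gathered}
\end{equation}
where each $x$-variable is the nonnegative square root of its $u$-variable. There is exactly one nonnegative solution. It has $u_k=\omega^k$, and all its coordinates are positive. Choose an integer $R$ greater than their sum, and add one slack variable. We obtain a unique solution $u^*$ in the simplex $\Sigma=\{u\ge0:\sum u=R\}$, lying in its relative interior.

For $a,b,c\in\{1,\dots,m\}$, abbreviate the indices $i=a+b+c$, $j=(0,c)$ and $l=(a+b,a+b+c)$. Put
\begin{align*}
P_{abc}&:=(x_ax_b-x_cx_i-x_jx_l)^2+(x_cx_l-x_jx_i)^2\\
&\phantom{:}=u_au_b+(u_c+u_j)(u_i+u_l)-2x_ax_bx_cx_i-2x_ax_bx_jx_l.
\end{align*}
At $u^*$ we have $x_i=x_ax_bx_c$, $x_l=x_ax_bx_j$ and $u_c+u_j=1$, so $P_{abc}(u^*)=0$. Let $P$ be the sum of all $P_{abc}$ and of the squared residuals of \eqref{eq:pin}. Its homogenization is a Z-form in which every monomial $x_ax_bx_cx_{a+b+c}$ has coefficient at most $-2$.

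The residuals are smooth near $u^*$. A tangent vector to $\Sigma$ annihilated by their differentials satisfies $du_0=0$, $du_k=k\omega^{k-1}du_1$ and $p'(\omega)\,du_1=0$. Since $p'(\omega)\ne0$ and the remaining coordinates are determined by these, the vector is zero. Taylor's theorem near $u^*$, and compactness elsewhere, give $\gamma>0$ with
\begin{equation}\label{eq:growth}
P(u)\ge\gamma\|u-u^*\|^2\qquad(u\in\Sigma).
\end{equation}

\medskip\noindent\textbf{The stationary function.}
For $\nu\in K$, let $[\nu]$ be the unique rational affine function of $u_1,\dots,u_{m-1}$ with value $\nu$ at $u^*$. In the variables $u_1,\dots,u_m$, put
\[
E_k=u_{k+1}-u_1u_k\quad(1\le k<m),\qquad E_m=p_0+\sum_{k=1}^mp_ku_k.
\]
These polynomials vanish at $u^*$. By the calculation above, their gradients there form a basis of $K^m$. Write $\nabla[\theta]=\sum_k\nu_k\nabla E_k(u^*)$ with $\nu_k\in K$. The rational polynomial
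\[
h_\theta:=[\theta]-\sum_{k=1}^m[\nu_k]E_k
\]
has degree at most three, depends $\Q$-linearly on $\theta$, and has value $\theta$ and gradient zero at $u^*$.

Obtain $H_\theta$ from $h_\theta$ by replacing each cubic monomial $u_au_bu_c$ with
\[
2x_ax_bx_cx_{a+b+c}-u_{a+b+c}=u_au_bu_c-(x_ax_bx_c-x_{a+b+c})^2.
\]
This changes neither the value nor the gradient at $u^*$. The numbers $\theta$ in the statement have bounded coordinates in the basis $1,\omega,\dots,\omega^{m-1}$. By linearity in $\theta$, there is a constant $C$, independent of $\theta$, that bounds the coefficients of $H_\theta$ and satisfies
\[
|H_\theta(u)-\theta|\le C\|u-u^*\|^2\qquad(u\in\Sigma).
\]

\medskip\noindent\textbf{Conclusion.}
Fix an integer $M\ge\max\{C,C/\gamma\}$. By \eqref{eq:growth}, the minimum of $MP+H_\theta$ on $\Sigma$ is $\theta$. Its homogenization is a Z-form, since the only nonsquare monomials of $H_\theta$ are the $x_ax_bx_cx_{a+b+c}$. That form therefore has minimum $\theta$ on the whole sphere $\|x\|^2=R$. Multiplying it by $R^2$ gives $f$.
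\end{proof}

\subsection{Removing the bound on conjugates}

\begin{lemma}\label{lem:uniform}
Every $\tau\in K\cap[1,2]$ equals $\mu(f)$ for a rational quartic Z-form $f$ in $2n_K$ variables with $|f|_1\le2C_K$.
\end{lemma}

\begin{proof}
The field $K$ is dense in $K\otimes_\Q\R$, the product of its real and complex completions. So we can choose $w_1\in K\cap(1/8,3/8)$ such that the images of both $w_1$ and $w_2:=1/\tau-w_1$ under every other embedding of $K$ have modulus greater than $1$. Note that $w_2>1/8$. Lemma~\ref{lem:bounded} gives forms $f_1,f_2$ with $\mu(f_i)=1/w_i$. Their sum in disjoint sets of variables has minimum
\[
\min_{0\le t\le1}\Big(\frac{t^2}{w_1}+\frac{(1-t)^2}{w_2}\Big)=\frac1{w_1+w_2}=\tau.\qedhere
\]
\end{proof}

\subsection{Decomposition into layers}

\begin{lemma}\label{lem:layers}
A rational biquadratic Z-form $F$ on $\R^n\times\R^n$ has an explicit decomposition $2F=-AU+\sum_tw_t\Lambda_t$ into layers, with rational $A,w_t\ge0$, $A\le2|F|_1$ and $\sum_tw_t\le2n^2|F|_1$. If $F$ is integral, so are $A$ and the $w_t$.
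\end{lemma}

\begin{proof}
Each $z_c^2$ is a layer. For the monomials with negative coefficients, use
\[
-2z_cz_{c'}=(z_c-z_{c'})^2-z_c^2-z_{c'}^2\quad(c\ne c'),\qquad-z_c^2=-U+\sum_{c'\ne c}z_{c'}^2.\qedhere
\]
\end{proof}

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:calibrate}]
We first find a nonnegative rational combination $G_0$ of layers such that $\mu(G_0)=\kappa$, the total weight $W_0$ is less than $2\kappa$, and $U$ has a weight $w_0>0$.

If $\kappa$ is rational, take $G_0=\kappa U$. Otherwise let $K=\Q(\kappa)$. By Lemmas~\ref{lem:uniform}, \ref{lem:polar} and~\ref{lem:layers}, there is a constant $C$ such that every $\tau\in K\cap[1,2]$ is the minimum of a form
\[
F_\tau=-A_\tau U+\sum_tw_{\tau,t}\Lambda_{\tau,t},\qquad 0\le A_\tau\le C,\quad w_{\tau,t}\ge0,\quad\sum_tw_{\tau,t}\le C,
\]
with rational weights. Choose a rational $\delta>0$ with $(C+2)\delta<\kappa$. Then choose a rational $r$ with $\tau:=(\kappa-r)/\delta\in[1,2]$, and set $G_0=rU+\delta F_\tau$. Its minimum is $\kappa$. The weight of $U$ is at least $\kappa-2\delta-C\delta>0$, and the total weight is at most $\kappa+C\delta<2\kappa$. The form $G_0$ depends only on $\kappa$ and is built into the algorithm.

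Given $F$, write $2F=-AU+\sum_tw_t\Lambda_t$ as in Lemma~\ref{lem:layers}. Choose a polynomially bounded positive integer $Q$ with $A/Q\le w_0$ and $\sum_tw_t/Q\le2\kappa-W_0$. Put
\[
G:=G_0\oplus\frac{2F}{Q},\qquad\text{so that}\qquad\mu(G)=\kappa+\frac{2\mu(F)}Q.
\]
Each of the two sums defining $\oplus$ takes a layer to a layer, and takes $U$ to $U$. After absorbing $-(A/Q)U$ into $w_0U$, we see that $G$ is a nonnegative combination of layers of total weight at most $2\kappa$. Let $Q_0$ be a common denominator of the weights of $G_0$, and let $N=(2Q_0Q)^2$. All weights of $G$ are multiples of $1/N$. Listing the layers with multiplicity completes the proof.
\end{proof}

\section{Reduction from Biquadratic Z-Forms to Latin Tensors}\label{sec:core}

\subsection{Statement of the reduction}

\begin{theorem}[Exact removal of weights]\label{thm:core}
Fix a real algebraic $\alpha\ge1$. From an input form $F$ one can compute in polynomial time a nonzero Latin tensor $\T$ of order three such that:
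\begin{enumerate}
\item[(i)] if $\alpha>1$, then $\sign(\op{\T}-\alpha)=-\sign\mu(F)$;
\item[(ii)] if $\alpha=1$, then $\op{\T}>1$ if and only if $\mu(F)<0$.
\end{enumerate}
\end{theorem}

Since defects are Z-forms, we evaluate them only at nonnegative vectors in this section.

\subsection{Construction of the gadget}

\begin{lemma}[Gadget]\label{lem:gadget}
For every $\varepsilon>0$ there is a Latin tensor $\cV$ with twelve free cells $(a_r,b_s)$, $0\le r\le1$, $0\le s\le5$, called \emph{ports}, whose defect $V$ satisfies $\mu(V)<0$ and
\begin{equation}\label{eq:ports}
V(x,y)\ge-\varepsilon z_c^2\qquad\text{for every port $c$ and all }x,y\ge0.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Subdivision.}
Call a slice with two cells a \emph{pair}. To \emph{subdivide} a pair $\{c,c'\}$, with $c=(a,b)$ and $c'=(a',b')$, remove it and introduce a new row $p$ and a new column $q$. Add the pairs
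\[
\{(a,q),(p,b)\}\qquad\text{and}\qquad\{(a',q),(p,b')\}.
\]
Leave $(p,q)$ in no slice, and make every other new cell free. The result is Latin. Since $z_{aq}z_{pb}=z_cz_{pq}$, and similarly for $c'$, the defect increases by
\begin{equation}\label{eq:subdivide}
(z_c+z_{c'})^2+z_{pq}^2-2z_{pq}(z_c+z_{c'})=(z_c+z_{c'}-z_{pq})^2.
\end{equation}
A negative value of the defect survives subdivision: take $x_p=1$ and $y_q=z_c+z_{c'}$.

Call a pair $\{c,c'\}$ \emph{critical} if the defect $D$ satisfies $D+2z_cz_{c'}\ge0$. Subdividing one pair leaves the other critical pairs critical. Subdividing a critical pair produces two critical pairs. Indeed, the new defect $D'$ satisfies
\[
D'+2z_{aq}z_{pb}\ge-2z_cz_{c'}+(z_c+z_{c'}-z_{pq})^2+2z_cz_{pq}=z_c^2+(z_{c'}-z_{pq})^2\ge0,
\]
and the other new pair is symmetric.

\medskip\noindent\textbf{Many critical pairs.}
Start with rows $1,2$, columns $1,2$, the pair $\{(1,1),(2,2)\}$ and the free cells $(1,2),(2,1)$. The defect is $-2x_1x_2y_1y_2$, so the pair is critical. Subdivide it, and then subdivide the resulting pair $\{(1,q),(p,1)\}$ using a row $p'$ and a column $q'$. We obtain the critical pairs $\{(p,q'),(p',1)\}$, which avoids rows $1,2$, and $\{(1,q'),(p',q)\}$, which avoids columns $1,2$. Each of these avoidance properties passes to both new pairs under subdivision.

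Fix $M\ge6$ with $2^{8-2M}\le\varepsilon$. Continue subdividing until there are $M$ critical pairs avoiding rows $1,2$, and $M$ further critical pairs avoiding columns $1,2$. Let $D_0$ be the defect at this stage. It takes a negative value, and
\begin{equation}\label{eq:D0}
D_0\ge-2x_1x_2y_1y_2,\qquad D_0\ge-\tfrac12(z_c+z_{c'})^2\quad\text{for each critical pair }\{c,c'\}.
\end{equation}

\medskip\noindent\textbf{Forcing large coordinates.}
For $s=1,\dots,M$ in turn, subdivide the $s$th pair $\{c,c'\}$ of the first family, using a new row $p_s$ and a new column $\bar q_s$. Then delete the cells of column $\bar q_s$ in rows $1,2,p_1,\dots,p_{s-1}$. These cells are free, because the pair avoids those rows. Put $\ell_s=z_c+z_{c'}$ and $\rho_s=x_1^2+x_2^2+\sum_{r<s}x_{p_r}^2$. By \eqref{eq:subdivide} and (M1), this step adds
\[
R_s:=(\ell_s-x_{p_s}y_{\bar q_s})^2+\rho_sy_{\bar q_s}^2.
\]
Treat the second family in the same way, with rows and columns exchanged. This creates columns $q_s$, rows $\bar p_s$ and nonnegative terms $R_s'$. The resulting tensor is $\cV$, and
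\[
V=D_0+\sum_{s=1}^M(R_s+R_s').
\]
All cells $(p_r,q_s)$ are free. The ports are those with $r\ge M-1$ and $s\ge M-5$.

To see that $\mu(V)<0$, start at a point where $D_0<0$. With $y_{\bar q_s}=\ell_s/x_{p_s}$ we have $R_s=\rho_s\ell_s^2/x_{p_s}^2$. Choosing $x_{p_1},x_{p_2},\dots$ successively large makes every $R_s$ as small as we wish. The $R_s'$ are handled in the same way, using different new variables.

It remains to prove \eqref{eq:ports} at a point where $V<0$. By \eqref{eq:D0}, we have $\rho_s>0$ and $R_s<\ell_s^2/2$ there. Minimizing over $y_{\bar q_s}$ shows that
\[
R_s\ge\frac{\ell_s^2\rho_s}{\rho_s+x_{p_s}^2}.
\]
Hence $x_{p_s}^2>\rho_s$ for every $s$, and by induction $x_{p_s}^2>2^{s-1}(x_1^2+x_2^2)$. Likewise $y_{q_s}^2>2^{s-1}(y_1^2+y_2^2)$. For every port $c$, therefore,
\[
-V\le2x_1x_2y_1y_2\le(x_1^2+x_2^2)(y_1^2+y_2^2)\le2^{8-2M}z_c^2\le\varepsilon z_c^2.\qedhere
\]
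\end{proof}

From now on, fix $\varepsilon:=1/3600$ and the corresponding $\cV$. We call $(a_0,b_0)$ the \emph{main port} and write $z_*:=x_{a_0}y_{b_0}$.

\subsection{The constant attached to a threshold}

Let $\lambda$ be algebraic with $0\le\lambda<-\mu(V)$. Define
\begin{equation}\label{eq:kappa}
V_\lambda:=V+\lambda U,\qquad\kappa:=\sup\Big\{-\frac{V_\lambda(x,y)}{z_*^2}\;:\;x,y\ge0,\ z_*>0\Big\}.
\end{equation}

\begin{lemma}\label{lem:kappa}
The number $\kappa$ is algebraic, and $0<\kappa\le\varepsilon$. If $\lambda>0$, the supremum is attained.
\end{lemma}

\begin{proof}
The form $V_\lambda$ is negative at some nonnegative point, and there $z_*>0$ by \eqref{eq:ports}. So $\kappa>0$. The bound $\kappa\le\varepsilon$ also follows from \eqref{eq:ports}, and algebraicity follows from Tarski--Seidenberg. By homogeneity we may restrict the supremum to nonnegative unit vectors with $V_\lambda\le0$. On this compact set $\varepsilon z_*^2\ge-V\ge\lambda$. If $\lambda>0$, the quotient is therefore continuous on it.
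\end{proof}

\subsection{Construction of the tensor}

Apply Theorem~\ref{thm:calibrate} to $\kappa$ and the input form $F$. It gives $G=N^{-1}\sum_{t=1}^k\Lambda_t$, defined on $\R^n\times\R^n$, say. Note that $4k\le8\kappa N\le N$.

Form the blow-up $\cV[\Omega]$ with $\Omega=\{1,\dots,n\}\times\Z_N$. Its variables are matrices $X_a,Y_b\in\R^{n\times N}$, and each port has become a block of free cells. We obtain $\T$ by modifying these twelve disjoint blocks.

\medskip\noindent\textbf{The auxiliary ports.}
For $(r,s)\ne(0,0)$, let $\pi_{rs}$ be the matrix $\sigma_s$ of Theorem~\ref{thm:expander} if $r=1$ and $1\le s\le4$. Let it be the identity otherwise. The block of $(a_r,b_s)$ consists of $n^2$ subblocks of size $N\times N$. Apply (M3) with $\pi_{rs}$ to each of them. In total this adds
\begin{equation}\label{eq:aux}
\|X_{a_r}\|^2\|Y_{b_s}\|^2-\|X_{a_r}\pi_{rs}Y_{b_s}^\top\|^2.
\end{equation}

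\medskip\noindent\textbf{The main port.}
Write $X,Y$ for $X_{a_0},Y_{b_0}$. For every $t$, every term of $\Lambda_t$ and every $h\in\Z_N$, use (M1) or (M2) to add the square of
\begin{equation}\label{eq:lifted}
\begin{cases}
X_{i,h}Y_{j,h+4t}&\text{for a term }z_{ij},\\
X_{i,h}Y_{j,h+4t+1}-X_{i',h+1}Y_{j',h+4t+3}&\text{for a term }z_{ij}-z_{i'j'}.
\end{cases}
\end{equation}
These moves use disjoint sets of cells. To check this, call $h'-h$ the \emph{offset} of the cell $((i,h),(j,h'))$. Layer $t$ uses only the offsets $4t,\dots,4t+3$, so different layers do not meet, because $4k\le N$. Different terms of one layer have disjoint rectangles. For a fixed term, the cells of one move have distinct offsets, and the offset and row of a cell determine $h$.

Let $B(X,Y)\ge0$ be the sum of all the squares added in the main port. The tensor $\T$ is Latin and nonzero, and it is computable in polynomial time.

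\subsection{Two estimates}

For nonnegative $X,Y\in\R^{n\times N}$ of norm one, put
\[
\zeta(X,Y):=\|X^\perp\|^2+\|Y^\perp\|^2.
\]
The first estimate bounds what nonconstant rows can gain in the main port.

\begin{lemma}[Simulation]\label{lem:simulate}
For nonnegative $X,Y$ of norm one, $B(X,Y)\ge\mu(G)-6\kappa\,\zeta(X,Y)$. Moreover, $B(\bar xe^\top,\bar ye^\top)=G(\bar x,\bar y)$ for all $\bar x,\bar y\in\R^n$.
\end{lemma}

\begin{proof}
At $(\bar xe^\top,\bar ye^\top)$, each of the $N$ expressions \eqref{eq:lifted} belonging to a term $q$ equals $q(\bar x,\bar y)/N$. This proves the identity.

For the inequality, put $\bar x=Xe$, $\bar y=Ye$ and $\zeta=\zeta(X,Y)$. For any shift $g$,
\[
\Big|\sum_hX_{i,h}Y_{j,h+g}-\bar x_i\bar y_j\Big|\le\|X_{i\cdot}^\perp\|\,\|Y_{j\cdot}^\perp\|.
\]
Write the sum over $h$ of the expressions \eqref{eq:lifted} belonging to $q$ as $q(\bar x,\bar y)+\delta_q$. The terms of a layer $\Lambda$ use distinct cells, so
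\[
\sum_{q\text{ in }\Lambda}\delta_q^2\le2\|X^\perp\|^2\|Y^\perp\|^2\le\zeta^2.
\]
Also $\sum_qq(\bar x,\bar y)^2=\Lambda(\bar x,\bar y)\le1$. By two applications of Cauchy--Schwarz, the contribution of $\Lambda$ to $B$ is at least
\[
\frac1N\sum_q\big(q(\bar x,\bar y)+\delta_q\big)^2\ge\frac{\Lambda(\bar x,\bar y)-2\zeta}N.
\]
Summing over the $k\le2\kappa N$ layers gives $B(X,Y)\ge G(\bar x,\bar y)-4\kappa\zeta$. Finally, $0\le\mu(G)\le k/N\le2\kappa$ and
\[
\|\bar x\|^2\|\bar y\|^2=(1-\|X^\perp\|^2)(1-\|Y^\perp\|^2)\ge1-\zeta.
\]
Hence $G(\bar x,\bar y)\ge\mu(G)-2\kappa\zeta$.
\end{proof}

The second estimate bounds what nonconstant rows must pay in the auxiliary ports.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $X_0,X_1,Y_0,\dots,Y_5\in\R^{n\times N}$ be nonnegative and of norm one. Then
\[
\Delta:=\sum_{(r,s)\ne(0,0)}\big(1-\|X_r\pi_{rs}Y_s^\top\|^2\big)\ge6\varepsilon\,\zeta(X_0,Y_0).
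\]
\end{lemma}

\begin{proof}
Every summand is nonnegative, and so is at most $\Delta$. Put $\beta=\sqrt{2\Delta}$.

Consider nonnegative $X,Y$ of norm one with $1-\|XY^\top\|^2\le\Delta$. Let $\xi,\eta\in\R^N$ be the unit vectors of their column norms. Entrywise, $0\le X^\top X\le\xi\xi^\top$ and $0\le Y^\top Y\le\eta\eta^\top$. Therefore
\[
1-\Delta\le\langle X^\top X,Y^\top Y\rangle\le\|X\eta\|^2\le\langle\xi,\eta\rangle^2\le\langle\xi,\eta\rangle.
\]
It follows that $\|\xi-\eta\|^2\le2\Delta$ and $\|X-X\eta\eta^\top\|^2=1-\|X\eta\|^2\le\Delta$. By the triangle inequality, and by symmetry between $X$ and $Y$,
\begin{equation}\label{eq:close}
\|\xi-\eta\|\le\beta,\qquad\|X^\perp\|\le\beta+\|\eta^\perp\|,\qquad\|Y^\perp\|\le\beta+\|\xi^\perp\|.
\end{equation}

Let $\xi_r,\eta_s$ be the vectors of column norms of $X_r,Y_s$. Applying \eqref{eq:close} to $X_r$ and $Y_s\pi_{rs}^\top$ gives $\|\xi_r-\pi_{rs}\eta_s\|\le\beta$ for $(r,s)\ne(0,0)$. For $1\le s\le4$, consecutive vectors in the list
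\[
\sigma_s\xi_0,\quad\sigma_s\eta_s,\quad\xi_1,\quad\eta_5,\quad\xi_0
\]
are thus at distance at most $\beta$. Theorem~\ref{thm:expander} yields $(8-5\sqrt2)\|\xi_0^\perp\|^2\le64\beta^2$. Hence $\|\xi_0^\perp\|\le9\beta$, $\|\eta_5^\perp\|\le10\beta$ and $\|\xi_1^\perp\|\le11\beta$.

Now apply \eqref{eq:close} to $(X_0,Y_5)$ and to $(X_1,Y_0)$. We get $\|X_0^\perp\|\le11\beta$ and $\|Y_0^\perp\|\le12\beta$. So $\zeta(X_0,Y_0)\le530\Delta$, and the claim follows from $6\varepsilon=1/600$.
\end{proof}

\subsection{Equivalence}

\begin{proposition}\label{prop:exact}
Let $E:=D_\T+\lambda U$.
\begin{enumerate}
\item[(a)] For all nonnegative arguments $x,y$ of $V$, the form $E$ takes the value $V_\lambda(x,y)+\mu(G)z_*^2$.
\item[(b)] If $\mu(G)\ge\kappa$, then $\mu(E)\ge0$.
\item[(c)] If $\mu(G)>\kappa$ and $\lambda>0$, then $\mu(E)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\bar x,\bar y$ be nonnegative unit vectors minimizing $G$. Put $X_a=x_a\bar xe^\top$ and $Y_b=y_b\bar ye^\top$ for all $a,b$. The blow-up contributes $V(x,y)$ by Lemma~\ref{lem:blowup}. The terms \eqref{eq:aux} vanish, because permutations fix $e$. The main port contributes $\mu(G)z_*^2$ by Lemma~\ref{lem:simulate}.

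For (b) and (c), take nonnegative unit arguments $X,Y$ of $E$. Put $x_a=\|X_a\|$ and $y_b=\|Y_b\|$, and let $z_{\min}$ be the least value of $z_c$ over the ports. If $z_{\min}=0$, then $D_\T(X,Y)\ge V(x,y)\ge0$ by Lemma~\ref{lem:blowup} and \eqref{eq:ports}. So $E(X,Y)\ge\lambda$.

Suppose that $z_{\min}>0$. Normalize the eight port matrices as $\hat X_r=X_{a_r}/x_{a_r}$ and $\hat Y_s=Y_{b_s}/y_{b_s}$, and put $\zeta=\zeta(\hat X_0,\hat Y_0)$. Lemmas~\ref{lem:blowup} and~\ref{lem:rigid} give
\begin{equation}\label{eq:master}
E(X,Y)\ge V_\lambda(x,y)+6\zeta\,\varepsilon z_{\min}^2+z_*^2B(\hat X_0,\hat Y_0).
\end{equation}
By \eqref{eq:ports}, $V_\lambda+\varepsilon z_{\min}^2\ge\lambda\ge0$. So if $6\zeta\ge1$, then again $E(X,Y)\ge\lambda$.

If $6\zeta<1$, the definition of $\kappa$ gives
\[
V_\lambda+6\zeta\,\varepsilon z_{\min}^2=(1-6\zeta)V_\lambda+6\zeta\,(V_\lambda+\varepsilon z_{\min}^2)\ge-(1-6\zeta)\,\kappa z_*^2.
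\]
Insert this and Lemma~\ref{lem:simulate} into \eqref{eq:master}. The terms involving $\zeta$ cancel, leaving
\[
E(X,Y)\ge(\mu(G)-\kappa)\,z_*^2,\qquad z_*>0.
\]
Thus in every case $E(X,Y)$ is nonnegative under the hypothesis of (b), and positive under the hypotheses of (c). The minimum of $E$ is attained at nonnegative unit vectors, so both claims follow.
\end{proof}

\subsection{Main reduction}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Assume first that $\lambda:=\alpha^2-1$ is less than $-\mu(V)$. This includes $\alpha=1$. Construct $\T$ as above. By \eqref{eq:defect}, $\mu(E)=\alpha^2-\op{\T}^2$. By Theorem~\ref{thm:calibrate}, $\mu(G)-\kappa$ has the sign of $\mu(F)$.

If $\mu(G)<\kappa$, then \eqref{eq:kappa} and Proposition~\ref{prop:exact}(a) give $\mu(E)<0$. If $\mu(G)\ge\kappa$, then $\mu(E)\ge0$ by part (b). This proves (ii). Now let $\lambda>0$. If $\mu(G)>\kappa$, then $\mu(E)>0$ by part (c). If $\mu(G)=\kappa$, apply part (a) at a point where the supremum \eqref{eq:kappa} is attained. The form $E$ vanishes at the resulting nonzero arguments, so $\mu(E)=0$. This proves (i) for such $\alpha$.

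For arbitrary $\alpha>1$, choose an integer $j\ge1$ so large that $\alpha_0:=\alpha^{1/j}$ falls under the case just treated. That case, applied to the zero form, gives a fixed Latin tensor $\cS$ with $\op{\cS}=\alpha_0$. Let $\T_0$ be the tensor obtained from $F$ for the threshold $\alpha_0$, and output $\T=\T_0\otimes\cS^{\otimes(j-1)}$. By Lemma~\ref{lem:product},
\[
\op{\T}-\alpha=\alpha_0^{j-1}(\op{\T_0}-\alpha_0).
\]
The size grows only by a constant factor.
\end{proof}

\section{Main Result and Complexity Consequences}\label{sec:main}

\subsection{Membership}

\begin{lemma}\label{lem:member}
For rational tensors of a fixed order, the problems $\op{\T}\ge\alpha$ and $\op{\T}>\alpha$ belong to $\ER$. Here $\alpha$ may be a fixed real algebraic number or a rational part of the input.
\end{lemma}

\begin{proof}
Ask for $x_1,\dots,x_d$ with $\|x_i\|^2=1$ and $\T(x_1,\dots,x_d)\ge\alpha$, or $>\alpha$ respectively. No absolute value is needed, since $x_1$ may be negated. A fixed algebraic $\alpha$ is specified by one more variable, its minimal polynomial and an isolating interval.
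\end{proof}

\subsection{Main theorem}

\begin{theorem}[Main completeness result]\label{thm:main}
Fix $d\ge3$ and a real algebraic number $\alpha$. The following statements hold for $0/1$ tensors $\T$ of order $d$, and remain true when the input is restricted to Latin tensors.
\begin{enumerate}
\item[(a)] If $\alpha>1$, deciding $\op{\T}\ge\alpha$ is $\ER$-complete.
\item[(b)] If $\alpha\ge1$, deciding $\op{\T}>\alpha$ is $\ER$-complete.
\item[(c)] Deciding $\op{\T}=\alpha$ is $\AR$-complete if $\alpha=1$, and $(\ER\wedge\AR)$-complete if $\alpha>1$.
\end{enumerate}
For all other values of $\alpha$, the answer to the respective question depends only on whether $\T=0$.
\end{theorem}

\begin{proof}
Appending indices that take a single value preserves the norm and the Latin property. It therefore suffices to prove hardness for $d=3$.

Combining Theorems~\ref{thm:inv}, \ref{thm:forms}(i) and~\ref{thm:core} proves hardness in (a) and (b). Lemma~\ref{lem:member} gives membership.

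A nonzero $0/1$ tensor has norm at least $1$, as evaluation at basis vectors shows. This proves the last sentence of the theorem. It also shows that, for nonzero tensors, $\op{\T}=1$ is the negation of $\op{\T}>1$. So (b) implies (c) for $\alpha=1$.

For $\alpha>1$, equality is the conjunction of $\op{\T}\ge\alpha$ with the negation of $\op{\T}>\alpha$, so it lies in $\ER\wedge\AR$. By Theorem~\ref{thm:inv}, every language in this class reduces to asking whether one instance of \textsc{ETR-INV} is feasible and a second is not. Theorems~\ref{thm:forms}(ii) and~\ref{thm:core} reduce that question to $\op{\T}=\alpha$.
\end{proof}

\begin{corollary}
Tensor Spectral Threshold, with a rational tensor and a rational threshold as input, is $\ER$-complete for every fixed order $d\ge3$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:member} and Theorem~\ref{thm:main}(a) with $\alpha=2$.
\end{proof}

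\subsection{The set of spectral norms}

\begin{theorem}\label{thm:values}
For each $d\ge3$, the spectral norms of nonzero $0/1$ tensors of order $d$ are exactly the real algebraic numbers $\alpha\ge1$. Each such number is the norm of a Latin tensor.
\end{theorem}

\begin{proof}
Every such norm is at least $1$, and is algebraic by Tarski--Seidenberg. A tensor with a single one has norm $1$. For $\alpha>1$, apply Theorem~\ref{thm:core} to the zero form and append $d-3$ indices as above.
\end{proof}

\subsection{Discussion of tightness}

\begin{remark}
For a matrix $A$ and $\alpha\ge0$, comparing $\op{A}$ with $\alpha$ amounts to testing $\alpha^2I-A^\top A$ for definiteness and semidefiniteness. This takes polynomial time over the fixed field $\Q(\alpha)$. Together with this observation, Theorem~\ref{thm:main} classifies all three comparison problems for $0/1$ tensors, at every fixed order and every fixed algebraic threshold.
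\end{remark}

\section{Variants and Extensions}\label{sec:variants}

\subsection{Complex spectral norm}

\begin{theorem}
Theorems~\ref{thm:main} and~\ref{thm:values} also hold when the maximum in \eqref{eq:norm} is taken over complex unit vectors.
\end{theorem}

\begin{proof}
For a nonnegative tensor, $|\T(x_1,\dots,x_d)|\le\T(|x_1|,\dots,|x_d|)$, with moduli taken entrywise. So its real and complex norms agree.
\end{proof}

\subsection{Symmetric tensors and hypergraphs}

The \emph{adjacency tensor} $\mathcal A_H$ of a $d$-uniform hypergraph $H$ has entry $1$ when its $d$ indices form an edge, and entry $0$ otherwise. It is symmetric. Put $\gamma_d:=d!\,d^{-d/2}$.

\begin{theorem}
Fix $d\ge3$ and a real algebraic $\alpha$. Deciding $\op{\mathcal A_H}\ge\alpha$ is $\ER$-complete if $\alpha>\gamma_d$, and deciding $\op{\mathcal A_H}>\alpha$ is $\ER$-complete if $\alpha\ge\gamma_d$. This holds even for $d$-partite hypergraphs, which for $d=3$ may also be required to be linear. For other $\alpha$, the answer depends only on whether $H$ has an edge.
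\end{theorem}

\begin{proof}
We use the standard symmetric embedding; see \cite{Nik}. Given a Latin tensor $\T$, let $H$ have the $d$ index sets as disjoint parts and the positions of the ones as edges. For $d=3$, two edges share at most one vertex, so $H$ is linear. For $w=(w_1,\dots,w_d)$ we have $\mathcal A_H(w,\dots,w)=d!\,\T(w_1,\dots,w_d)$.

Banach's theorem \cite{Banach} states that a symmetric tensor $\mathcal A$ has norm $\max_{\|w\|=1}|\mathcal A(w,\dots,w)|$. The maximum of $\prod_i\|w_i\|$ subject to $\|w\|=1$ is $d^{-d/2}$. Hence $\op{\mathcal A_H}=\gamma_d\op{\T}$, and Theorem~\ref{thm:main} applies with threshold $\alpha/\gamma_d$. Finally, the uniform unit vector on an edge shows that every hypergraph with an edge has norm at least $\gamma_d$.
\end{proof}

In particular, since $\gamma_3=2/\sqrt3$, the symmetric problem of \cite{Maj} is $\ER$-complete at order three with $0/1$ entries and threshold $2$.

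\subsection{Entropy formulation}

\begin{corollary}
Given a nonempty finite set of triples, it is $\AR$-complete to decide whether every random triple $(A,B,C)$ supported on it satisfies the Shannon entropy inequality
\[
2H(A,B,C)\le H(A)+H(B)+H(C).
\]
\end{corollary}

\begin{proof}
We use a finite case of the duality in \cite{CCE}. Let $\T$ be the indicator tensor of the set. For positive vectors $x,y,w$, the Gibbs variational principle gives
\[
\log\T(x,y,w)=\max_{(A,B,C)}\big(H(A,B,C)+\mathbb E\log(x_Ay_Bw_C)\big),
\]
where the maximum is over random triples supported on the set. The supremum of $\mathbb E\log x_A$ over positive unit vectors is $-H(A)/2$, and similarly for $B$ and $C$. Thus $2\log\op{\T}$ is the maximum of $2H(A,B,C)-H(A)-H(B)-H(C)$. The inequality always holds exactly when $\op{\T}=1$, so Theorem~\ref{thm:main}(c) applies.
\end{proof}

\section{Conclusion and Future Directions}

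\subsection{Summary of contributions}

Exact comparison of the spectral norm is $\ER$-complete already for partial Latin squares, at any fixed algebraic threshold above $1$. Their norms exhaust the real algebraic numbers in $[1,\infty)$. Both facts come from Theorem~\ref{thm:core}, which removes the weights from a biquadratic Z-form while preserving the sign of its minimum.

\subsection{Limitations}

The results concern exact decision problems. Our YES and NO instances can have doubly exponentially close norms, so we obtain no new hardness of approximation. The reduction is polynomial for each fixed $\alpha$, and we have not bounded its dependence on $\alpha$.

\subsection{Future directions}

\begin{itemize}
\item \textbf{Bounded degree:} Does completeness persist when each index occurs in a bounded number of nonzero entries?
\item \textbf{Size of realizations:} How large must a $0/1$ tensor of norm $\alpha$ be, in terms of the degree and height of $\alpha$?
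\item \textbf{Other norms:} Is there a similar classification at fixed thresholds for $\ell_p$ spectral norms with $p\ne2$?
\end{itemize}

\end{document}
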